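\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{enumitem}
\usepackage{hyperref}

\numberwithin{equation}{section}
\numberwithin{algorithm}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\grad}{\operatorname{grad}}
\newcommand{\Gr}{\mathrm{Gr}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}

\title{Polynomial Lower Bounds for PCA under\\ Worst-Case Relative Errors in the Riemannian Gradient}
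\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Riemannian gradient descent still approaches stationarity when every gradient carries a relative error $\nu<1$. We show that this robustness does not extend to the cost of global minimization. Our example is principal component analysis (PCA) on the Grassmann manifold $\Gr(n,p)$ with eigenvalue ratio $\lambda_p/\lambda_{p+1}\ge2$, for which $O(\log n)$ exact queries suffice. When the errors are chosen by an adaptive adversary, every randomized algorithm that captures two thirds of the optimal variance needs $\Omega(\nu\sqrt{n/p})$ queries, even if function values are exact. Methods that remain in the span of their initial point and the returned gradients need $\Omega(\nu^2n/(p+\log n))$ gradients. Both bounds come from one trade-off between the number of rounds of gradient queries and the number of directions explored. For $p=1$ and exact function values, the trade-off is attained up to logarithmic factors for every $\nu\ge n^{-1/2}$, and so is the bound for span methods when $\nu$ is fixed. For $p=1$ and $\nu\le1/30$, we also show that $O(n\log^2n)$ inexact gradients suffice without any function values. For unrestricted algorithms and fixed $\nu$, a gap between the orders $\sqrt n$ and $n$ remains.
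\end{abstract}

\section{Introduction}\label{sec:intro}
We study the principal component analysis problem
\begin{equation}\label{prob}
\min_{X\in\Gr(n,p)} f(X)=-\tfrac12\Tr(X^\top HX),
\end{equation}
where $H$ is symmetric positive definite with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$, and a subspace is represented by a matrix $X\in\R^{n\times p}$ with orthonormal columns. The Riemannian gradient is $\grad f(X)=-(I-XX^\top)HX$. We suppose that it is available only through a tangent vector $g$ satisfying the \emph{normalized condition}
\begin{equation}\label{normalized}
\|g-\grad f(X)\|_F\le\nu\|\grad f(X)\|_F,\qquad 0<\nu<1 .
\end{equation}

Zhou, Deng, Wang and Peng \cite{zhou} analyze the iteration $X_{k+1}=\mathcal R_{X_k}(-t_kg_k)$ under this condition on general embedded manifolds, extending the Euclidean theory of \cite{khanh}. Here $\mathcal R$ is a retraction, and the method is called IRGDr. For every $\nu<1$ they obtain descent, vanishing gradients, and convergence of the iterates under the Kurdyka--\L ojasiewicz property, with $\nu$ affecting only the constants. Problem \eqref{prob} is one of their two test problems. On this problem exact gradients deliver much more than stationarity: if $\lambda_p\ge2\lambda_{p+1}$, subspace iteration from a random start gets close to the global minimizer in $O(\log n)$ steps. We ask whether the results of \cite{zhou} can be strengthened to a comparable global guarantee, for IRGDr or for any other algorithm.

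Two examples explain what is at issue.

\begin{example}[one corrupted step]\label{ex:one}
Let $p=1$, let $v$ be the leading unit eigenvector, and put $\alpha=\langle x,v\rangle$ and $\mu=x^\top Hx$. Adding to $\grad f(x)$ a multiple of $v-\alpha x$ of norm $|\alpha|(t^{-1}+\lambda_1-\mu)/\sqrt{1-\alpha^2}$ makes $x-tg$ orthogonal to $v$. Exact gradients then keep IRGDr in $v^\perp$ forever. At a random point, $\alpha$ is of order $n^{-1/2}$, so a tiny error defeats this particular iteration. This says little about other algorithms. If all later answers are exact, querying $x$ a second time reveals the error, and hence $v$.
\end{example}

\begin{example}[Euclidean and Riemannian relative errors]\label{ex:two}
Let $p=1$ and $H=I+vv^\top$. An oracle for $Hx$ with error at most $\nu\|Hx\|$ hides $v$ by returning $x$ whenever $|\alpha|\le\nu$. In contrast, $\grad f(x)=-\alpha(v-\alpha x)$. If $\alpha\ne0$, a single answer obeying \eqref{normalized} therefore locates $v$ up to an angle of about $\arcsin\nu$, however small $\alpha$ is.
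\end{example}

The obstacle in Example~\ref{ex:two} is present for every matrix. The error permitted by \eqref{normalized} shrinks to zero near each invariant subspace, and \cite{zhou} shows that an algorithm can always approach one. An adversary must thus conceal the leading eigenspace while answering almost exactly at points that the algorithm chooses.

With exact matrix-vector products and a constant eigengap, the complexity of PCA is of order $\log n$; see \cite{kw} for upper bounds and \cite{ser17,ser18} for lower bounds. The linear lower bound of \cite{bhsw} requires polynomially small gaps. For inexact products, Hardt and Price \cite{hp} prove that the power method succeeds when the noise along the leading eigenvector is of order $n^{-1/2}$. Agui\'e, Even and Massouli\'e \cite{aem} show that such conditions are tight for the accelerated power method, and Shah, Silwal and Xu \cite{ssx} give lower bounds for inexact power and Krylov-type iterations on kernel matrices. These negative results concern specific iterations or starting vectors, and errors that are not tied to the residual. Errors proportional to the residual do occur in the theory of preconditioned eigensolvers \cite{kn,aksv}, whose guarantees for the extreme eigenvector assume a sufficiently good starting vector. We know of no earlier lower bound under \eqref{normalized} that exceeds the order $\log n$ when the eigengap is constant.

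Our contributions are listed below. The task is to reach $f(X)\le\frac23\min f$ with probability $2/3$ when $\lambda_p\ge2\lambda_{p+1}$, against errors that may depend on past queries.
\begin{itemize}
\item We prove that an algorithm with $T$ rounds of gradient queries, which explores $m$ directions of its own choosing, must satisfy $T(m+\log T)=\Omega(\nu^2n)$, even with exact function values (Theorem~\ref{thm:main}). The adversary alters only the first step of a Chebyshev recurrence. This moves the leading components onto the decaying solution of the recurrence, and we show that the resulting error is small relative to every residual in the reachable space.
\item It follows that span methods need $\Omega(\nu^2n/(p+\log n))$ gradients (Corollary~\ref{cor:span}). This covers IRGDr with any stepsizes, and the sharpness-aware and extragradient methods of \cite{zhou} when their gradients are inexact. Arbitrary randomized algorithms need $\Omega(\nu\sqrt{n/p})$ queries (Corollary~\ref{cor:all}). For fixed $p$, every fixed $\nu>0$ thus turns a logarithmic cost into a polynomial one.
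\item For $p=1$ we prove three upper bounds. With exact values, $O(\log n)$ gradients and $O((1+\nu^2n)\log n)$ values suffice (Theorem~\ref{thm:probe}), and a span method needs at most $2n$ gradients (Proposition~\ref{prop:davidson}). Without values and for $\nu\le1/30$, a deterministic method needs $O(n\log^2n)$ gradients (Theorem~\ref{thm:sweep}).
\end{itemize}

Sect.~\ref{sec:prelim} fixes the oracle model. Sect.~\ref{sec:lower} proves the trade-off, and Sect.~\ref{sec:app} applies it to two classes of algorithms. The upper bounds are in Sect.~\ref{sec:upper}, and Sect.~\ref{sec:conclusion} states what remains open.

\section{Preliminaries}\label{sec:prelim}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $f^*<0$ for the optimal value of \eqref{prob}. Let $\cH_{n,p}$ be the set of symmetric positive definite $n\times n$ matrices with $\lambda_p\ge2\lambda_{p+1}$. For $p=1$ we will use the identity
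\begin{equation}\label{residual}
\|\grad f(x)\|=\min_{\mu\in\R}\|(H-\mu I)x\|\qquad(\|x\|=1).
\end{equation}

\begin{definition}[oracle]
A \emph{$\nu$-oracle} for $H$ accepts two kinds of queries at a matrix $X\in\R^{n\times p}$ with $X^\top X=I$. A \emph{value query} returns $X^\top HX$ exactly, and hence $f(X)$. A \emph{gradient query} returns a matrix $g$ that satisfies $X^\top g=0$ and \eqref{normalized}. The choice of $g$ may depend on $H$, on the queries made so far and on the oracle's own randomness. The oracle has no other access to the random choices of the algorithm.
\end{definition}

An algorithm is any measurable, possibly randomized, rule that makes finitely many queries and outputs a point $\widehat X$. A \emph{round} is a batch of gradient queries submitted together. Value queries can be made at any time and are not counted as rounds. In particular, the number of rounds never exceeds the number of gradient queries. An algorithm \emph{solves PCA at level $\nu$} if, for every $H\in\cH_{n,p}$ and every $\nu$-oracle, $f(\widehat X)\le\frac23f^*$ with probability at least $2/3$.

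\begin{definition}[new directions]\label{def:new}
The \emph{known space} $W\subset\R^n$ is initially $\{0\}$. When a value query, a batch or the output is submitted, its columns are processed in order. If a column is not in $W$, its normalized component orthogonal to $W$ is called a \emph{new direction} and is added to $W$. The columns of the returned gradients are then added to $W$ and are not counted. A \emph{span method} is an algorithm whose only new directions are the $p$ directions of its initial point.
\end{definition}

This is the usual span assumption \cite{nesterov}, applied to columns. The initial point may have any distribution. The only external estimate we need is the following.

\begin{lemma}[{\cite[Theorem II.13]{ds}}]\label{lem:gauss}
Let $G\in\R^{a\times b}$ have independent standard normal entries, and let $t\ge0$. Then $\|G\|\le\sqrt a+\sqrt b+t$ with probability at least $1-e^{-t^2/2}$. If $a\ge b$, then $\sigma_{\min}(G)\ge\sqrt a-\sqrt b-t$ with probability at least $1-e^{-t^2/2}$.
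\end{lemma}

\section{Lower bound under the normalized condition}\label{sec:lower}
We first construct nested subspaces that stay almost orthogonal to the leading eigenspace and contain admissible answers to all queries made in them. We then build an oracle that confines any algorithm to these subspaces. The following assumption is in force throughout the section; its constant has not been optimized.

\begin{assumption}\label{ass}
The numbers $\nu,\delta\in(0,1)$ and the integers $T\ge1$ and $m\ge p\ge1$ satisfy
\[
7000\,T\,\bar m\le\nu^2n,\qquad\text{where }\ \bar m:=m+\log\frac{T+2}{\delta}.
\]
\end{assumption}

The next lemma controls the first term of a finite sequence by the residual of a three-term recurrence. It is essential that the constant does not depend on $\mu$, since $\mu$ will be a Rayleigh quotient chosen by the algorithm.

\begin{lemma}\label{lem:recurrence}
Let $c_0,\dots,c_{T-1}\in\R^m$, and set $c_j=0$ for all other integers $j$. For $\mu\in\R$, put $b_j=c_{j-1}+c_{j+1}-\mu c_j$. Then
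\[
\|c_0\|^2\le(T+1)\sum_{j=0}^T\|b_j\|^2 .
\]
\end{lemma}

\begin{proof}
The roots of $\zeta^2-\mu\zeta+1=0$ have product one, so there is a root $\zeta\in\mathbb C$ with $|\zeta|\le1$. For this root,
\[
\sum_{j=0}^T\zeta^{j+1}b_j=\sum_{j\ge0}\zeta^j(\zeta^2-\mu\zeta)c_j+\sum_{j\ge1}\zeta^jc_j=-c_0 .
\]
Hence $\|c_0\|\le\sum_{j=0}^T\|b_j\|$, and the Cauchy--Schwarz inequality finishes the proof.
\end{proof}

\subsection{Subspaces that hide the leading eigenspace}\label{sec:flag}
Put $N=T+1$, $\theta_l=l\pi/(N+1)$ and $\beta_l=2\cos\theta_l$ for $1\le l\le N$. Write $n-p=n_1+\dots+n_N$ with $n_l\ge\lfloor(n-p)/N\rfloor$, and define
\begin{equation}\label{defB}
B=\gamma I_p\oplus\beta_1I_{n_1}\oplus\dots\oplus\beta_NI_{n_N},\qquad\gamma=6+\tfrac16 .
\end{equation}
The $p$ largest eigenvalues of $B+2I$ equal $\gamma+2>8$, and the others lie in $(0,4)$. Thus $B+2I\in\cH_{n,p}$. Spectra made of Chebyshev nodes with high multiplicities were used for lower bounds with exact products by Bakshi and Narayanan \cite{bn}. In this subsection $H=B+2I$, so that $\grad f(X)=-(I-XX^\top)BX$. We let $P$ be the orthogonal projector onto the first $p$ coordinates.

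Let $Z\in\R^{n\times m}$ have row blocks $Z_*,Z_1,\dots,Z_N$ conforming to \eqref{defB}. For $j\ge0$, let $Y_j\in\R^{n\times m}$ be the matrix with row blocks
\begin{equation}\label{defY}
6^{-j}Z_*,\qquad\frac{\sin((j+1)\theta_l)}{\sin\theta_l}\,Z_l\quad(1\le l\le N).
\end{equation}
Then $Y_0=Z$, and the $i$th column of $Y_j$ depends only on the $i$th column of $Z$. The identities $2\cos\theta\,\sin((j+1)\theta)=\sin((j+2)\theta)+\sin(j\theta)$ and $\gamma6^{-j}=6^{-j-1}+6^{-j+1}$ give
\begin{equation}\label{threeterm}
BY_0=Y_1+6PZ,\qquad BY_j=Y_{j+1}+Y_{j-1}\quad(j\ge1).
\end{equation}
In the exact Chebyshev recurrence the first block would grow like $6^j$. The single defect $6PZ$ replaces it by the minimal solution $6^{-j}$, in the terminology of \cite{gautschi}. We denote by $\cK_r$ the span of the columns of $Y_0,\dots,Y_r$.

Call $Z$ \emph{regular} if $\|Z_*\|^2\le6\bar m$ and
\begin{equation}\label{embedding}
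\Big\|(I-P)\sum_{j=0}^TY_jc_j\Big\|^2\ge\frac n{16}\sum_{j=0}^T\|c_j\|^2\qquad\text{for all }c_0,\dots,c_T\in\R^m .
\end{equation}

\begin{lemma}\label{lem:regular}
A matrix $Z$ with independent standard normal entries is regular with probability at least $1-\delta$.
\end{lemma}

\begin{proof}
Assumption~\ref{ass} gives $p+N\le3T\bar m\le n/2$, and so $n_l\ge n/(2N)\ge n/(4T)\ge12\bar m$. Let $t^2=2\log((T+2)/\delta)$. By the Cauchy--Schwarz inequality, $\sqrt m+t\le\sqrt{3\bar m}$ and $2\sqrt m+t\le\sqrt{6\bar m}$. Apply Lemma~\ref{lem:gauss} to the $T+2$ blocks of $Z$, recalling that $p\le m$. With probability at least $1-\delta$ we obtain $\|Z_*\|^2\le6\bar m$ and
\[
\sigma_{\min}(Z_l)^2\ge\big(\sqrt{n_l}-\sqrt{3\bar m}\big)^2\ge\frac{n_l}4\ge\frac n{8N}\qquad(1\le l\le N).
\]
Since $\sin^2\theta_l\le1$, the left side of \eqref{embedding} is then at least
\[
\frac n{8N}\sum_{l=1}^N\Big\|\sum_{j=0}^T\sin((j+1)\theta_l)\,c_j\Big\|^2=\frac n{8N}\cdot\frac{N+1}2\sum_{j=0}^T\|c_j\|^2 .
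\]
The equality holds because the vectors $(\sin(a\theta_l))_{l=1}^N$, $1\le a\le N$, are orthogonal with squared norm $(N+1)/2$.
\end{proof}

The following lemma contains the two properties that we need from these subspaces.

\begin{lemma}\label{lem:flag}
Let $Z$ be regular.
\begin{enumerate}[label=(\roman*)]
\item Every $x\in\cK_T$ satisfies $\|Px\|^2\le(100\,\bar m/n)\|x\|^2$.
\item Let $1\le r\le T$, and let $X=\sum_{j<r}Y_jC_j$ have orthonormal columns, where $C_j\in\R^{m\times p}$. Then
\begin{equation}\label{answer}
g=-(I-XX^\top)(BX-6PZC_0)
\end{equation}
has its columns in $\cK_r$ and satisfies $X^\top g=0$ and \eqref{normalized}.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), write $x=\sum_{j\le T}Y_jc_j$. By \eqref{defY} and \eqref{embedding},
\[
\|Px\|^2\le\|Z_*\|^2\Big(\sum_j6^{-j}\|c_j\|\Big)^2\le6\bar m\cdot\frac{36}{35}\sum_j\|c_j\|^2\le6\bar m\cdot\frac{36}{35}\cdot\frac{16}n\|x\|^2\le\frac{100\,\bar m}n\|x\|^2 .
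\]

For (ii), consider first a single vector $x=\sum_{j<T}Y_jc_j$ and any $\mu\in\R$. With $b_j$ as in Lemma~\ref{lem:recurrence}, the relations \eqref{threeterm} give
\[
(B-\mu I)x=\sum_{j=0}^TY_jb_j+6PZc_0 .
\]
Applying $I-P$ and using \eqref{embedding}, we find $\|(B-\mu I)x\|^2\ge\frac n{16}\sum_j\|b_j\|^2$. Lemma~\ref{lem:recurrence}, the bound $T+1\le2T$ and Assumption~\ref{ass} now yield
\begin{equation}\label{key}
\|6PZc_0\|^2\le216\,\bar m\,(T+1)\sum_{j=0}^T\|b_j\|^2\le\frac{6912\,T\bar m}n\|(B-\mu I)x\|^2\le\nu^2\|(B-\mu I)x\|^2 .
\end{equation}

Now let $w_1,\dots,w_p$ be orthonormal eigenvectors of $X^\top BX$, with eigenvalues $\mu_1,\dots,\mu_p$. Then $\grad f(X)w_i=-(B-\mu_iI)Xw_i$. We apply \eqref{key} with $c_j=C_jw_i$ and $\mu=\mu_i$, and sum over $i$:
\[
\|g-\grad f(X)\|_F^2\le\sum_{i=1}^p\|6PZC_0w_i\|^2\le\nu^2\sum_{i=1}^p\|\grad f(X)w_i\|^2=\nu^2\|\grad f(X)\|_F^2 .
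\]
By \eqref{threeterm}, the columns of $BX-6PZC_0$ lie in $\cK_r$. So do those of $X$, and hence those of $g$. The identity $X^\top g=0$ is immediate from \eqref{answer}.
\end{proof}

\subsection{The resisting oracle}
From now on $U$ is a Haar distributed orthogonal matrix and
\begin{equation}\label{defH}
H=U(B+2I)U^\top\in\cH_{n,p}.
\end{equation}
In the eigenbasis of $H$, each new direction looks random. The oracle uses it to generate one more column $z_i$ of $Z$, as described in Algorithm~\ref{alg:oracle}. This use of rotation invariance follows the reduction from adaptive algorithms to block Krylov methods of Chewi et al.\ \cite{chewi}. We give a direct proof, since our answers are inexact and depend on earlier queries.

\begin{algorithm}[H]
\caption{Resisting oracle}\label{alg:oracle}
\begin{algorithmic}[1]
\STATE When the $i$th new direction $u_i$ appears, let $W$ be the known space just before $u_i$ is added. Draw independently a chi variable $\chi_i$ with $n-\dim W$ degrees of freedom and a standard Gaussian vector $\xi_i$ in $U^\top W$. Set $z_i=\chi_iU^\top u_i+\xi_i$.
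\STATE Answer each value query $X$ with $X^\top HX$.
\STATE For a gradient query $X$ in round $r$, try to write $U^\top X=\sum_{j<r}Y_jC_j$ using only the columns built from the $z_i$ drawn so far, with coefficients of least norm. If this is possible, let $\tilde g$ be the matrix \eqref{answer} for $U^\top X$. Return $U\tilde g$ if it is defined and satisfies \eqref{normalized}, and return $\grad f(X)$ otherwise.
\end{algorithmic}
\end{algorithm}

The test in Step 3 makes this a $\nu$-oracle for every realization. In the analysis we also apply Step 1 to the new directions of the output. If the run has fewer than $m$ new directions, we complete $Z=[z_1,\dots,z_m]$ with independent standard Gaussian columns.

\begin{lemma}\label{lem:lift}
For any algorithm with at most $m$ new directions, the entries of $Z$ are independent standard normal variables.
\end{lemma}

\begin{proof}
Fix the random choices of the algorithm. At any moment, let the \emph{history} consist of the queries and answers so far, the variables $\chi_i,\xi_i$ drawn so far, and the restriction of $U^\top$ to the current known space $W$. We claim that, given the history, $U^\top$ maps $W^\perp$ onto $(U^\top W)^\perp$ by a Haar distributed isometry.

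The claim holds at the start. It is unaffected by independent random draws and by recording functions of the history. Every query is such a function. Once the new directions of $X$ have been processed, so are $U^\top X$, the value $X^\top HX=(U^\top X)^\top(B+2I)(U^\top X)$, and the rotated answer $U^\top g$. The last assertion holds because Step 3, including its test and its alternative, can be carried out from $B$, $U^\top X$ and the $z_i$.

Only two operations therefore reveal more about $U$. Processing a new direction reveals $U^\top u$ for a unit vector $u\perp W$ determined by the history. Returning a column of $g$ reveals, if anything, $U\tilde u$ for a unit vector $\tilde u\perp U^\top W$ determined by the history. A Haar isometry conditioned on the image, or the preimage, of a given unit vector is Haar between the orthogonal complements. This proves the claim by induction.

Consequently, given the history just before $u_i$ is processed, $U^\top u_i$ is uniform on the unit sphere of $(U^\top W)^\perp$. Then $\chi_iU^\top u_i$ is standard Gaussian in that space, and $z_i$ is standard Gaussian in $\R^n$. The history determines $z_1,\dots,z_{i-1}$, and a column added after the run has the same conditional law. The lemma follows.
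\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{ass} holds. Let $H$ be given by \eqref{defH}, and let $P_H=UPU^\top$ be the projector onto its leading $p$-dimensional eigenspace. Run any randomized algorithm with at most $T$ rounds and at most $m$ new directions against Algorithm~\ref{alg:oracle}. Then, with probability at least $1-\delta$,
\[
\|P_H\widehat X\|^2\le\frac{100\,\bar m}n\le\frac1{70}\qquad\text{and}\qquad f(\widehat X)\ge0.51\,f^* .
\]
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:lift} and~\ref{lem:regular}, the matrix $Z$ is regular with probability at least $1-\delta$. Consider such a run. Let $\cK_{r,i}\subset\cK_r$ be spanned by the first $i$ columns of each of $Y_0,\dots,Y_r$. We show by induction that $U^\top W\subset\cK_{r,i}$ after $r$ rounds have been answered and $i$ new directions processed.

A new direction preserves the inclusion, because $U^\top u_{i+1}=(z_{i+1}-\xi_{i+1})/\chi_{i+1}$, where $z_{i+1}$ is a column of $Y_0$ and $\xi_{i+1}\in U^\top W$. Next, let $X$ be a gradient query in round $r\le T$, with all new directions of its batch processed. The columns of $U^\top X$ lie in $\cK_{r-1,i}$, so the representation in Step 3 exists. By Lemma~\ref{lem:flag}(ii), the test succeeds and $U\tilde g$ is returned. Since \eqref{threeterm} holds column by column, the columns of $\tilde g$ lie in $\cK_{r,i}$. This completes the induction.

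The columns of $U^\top\widehat X$ thus belong to $\cK_T$. Lemma~\ref{lem:flag}(i) and Assumption~\ref{ass} give the first assertion. Since $\lambda_1=\lambda_p\ge2\lambda_{p+1}$, every column $x$ of $\widehat X$ then satisfies $x^\top Hx\le\lambda_1(\frac12+\frac1{140})\le0.51\lambda_1$. Together with $f^*=-p\lambda_1/2$, this gives the second assertion.
\end{proof}

Take $\delta=1/2$ in Theorem~\ref{thm:main} and average over $U$. It follows that every algorithm that solves PCA at level $\nu$, with at most $T\ge1$ rounds and at most $m$ new directions, satisfies
\begin{equation}\label{tradeoff}
T\big(m+\log(2T+4)\big)>\frac{\nu^2n}{7000}.
\end{equation}

\begin{remark}[second-order stationarity]\label{rem:second}
Let $p=1$, let $v$ be the leading eigenvector, and let $\xi$ be the normalized projection of $v$ onto the tangent space at the output $\hat x$. On the event of Theorem~\ref{thm:main},
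\[
\langle\operatorname{Hess}f(\hat x)[\xi],\xi\rangle=\hat x^\top H\hat x-\xi^\top H\xi\le0.51\lambda_1-\tfrac{69}{70}\lambda_1<-0.4\lambda_1 .
\]
So \eqref{tradeoff} also holds for the task of finding any point whose Riemannian Hessian has no eigenvalue below $-0.4\lambda_1$.
\end{remark}

\section{Applications}\label{sec:app}
We now bound the number of new directions for two classes of algorithms.

\subsection{Span methods}
The QR, polar and exponential retractions on $\Gr(n,p)$ map $(X,\eta)$ to a matrix whose columns lie in the column space of $[X,\eta]$. Transporting a tangent vector $\xi$ between these two points, by projection or by parallel transport along the geodesic, keeps its columns in the column space of $[X,\eta,\xi]$; see the formulas in \cite{eas}. With these choices, IRGDr is a span method. So are the Riemannian sharpness-aware and extragradient methods of \cite{zhou}, and unpreconditioned momentum and conjugate gradient methods, when each gradient they use is supplied by the $\nu$-oracle. Exact line searches and exact minimization over the known space need only value queries, so they cost nothing in the next bound.

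\begin{corollary}\label{cor:span}
A span method that solves PCA at level $\nu$ with at most $T\ge1$ rounds satisfies
\[
T>\frac{\nu^2n}{7000\,(p+\log(2n+4))}.
\]
In particular, the same bound holds for the number of its gradient queries.
\end{corollary}

\begin{proof}
The claim is clear if $T>n$. Otherwise use \eqref{tradeoff} with $m=p$.
\end{proof}

For fixed $\delta$, Theorem~\ref{thm:main} says more. Within the budget of Assumption~\ref{ass}, the squared cosines between the output and the leading eigenspace are all $O((p+\log n)/n)$. Up to the logarithm, this is the alignment of a random subspace.

\subsection{Arbitrary randomized algorithms}
Random restarts, injected noise and finite differences all leave the span. They do not restore a logarithmic cost.

\begin{corollary}\label{cor:all}
Suppose that an algorithm solves PCA at level $\nu$ with at most $Q$ queries of both kinds and at most $T$ rounds, where $1\le T\le Q$. Then
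\[
TQ>\frac{\nu^2n}{28000\,p},\qquad\text{and hence}\qquad Q>\frac{\nu}{170}\sqrt{\frac np}.
\]
\end{corollary}

\begin{proof}
Each query and the output contribute at most $p$ new directions, so we may take $m=2Qp$. Also $\log(2T+4)\le2Q$. Insert these bounds in \eqref{tradeoff}.
\end{proof}

\section{Upper bounds}\label{sec:upper}
In this section $p=1$, and $v$ is a leading unit eigenvector of $H$.

\subsection{Exact function values}
Two value queries determine any number $w^\top Hx$ by polarization. Algorithm~\ref{alg:probe} uses such numbers to remove the bias of an inexact gradient. It combines Gaussian directional derivatives, as in zeroth-order optimization \cite{lbm}, with a control variate, as in gradient sketching \cite{sega}.

\begin{algorithm}[H]
\caption{Power method with random correction}\label{alg:probe}
\begin{algorithmic}[1]
\STATE Draw $x_0\sim\mathcal N(0,I_n)$. For $k=0,\dots,K-1$, perform Steps 2 and 3.
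\STATE At $x_k/\|x_k\|$, obtain the Rayleigh quotient $\mu_k$ and an inexact gradient $g_k$. Set $h_k=\mu_kx_k-\|x_k\|g_k$.
\STATE Draw independent $w_1,\dots,w_s\sim\mathcal N(0,I_n)$, compute each $w_i^\top Hx_k$ from two value queries, and set
$x_{k+1}=h_k+\frac1s\sum_{i=1}^s(w_i^\top Hx_k-w_i^\top h_k)\,w_i$.
\STATE Output $\hat x=x_K/\|x_K\|$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:probe}
Let $H\in\cH_{n,1}$ and $\nu,\epsilon\in(0,1)$. Choose $s=\lceil4000\nu^2n\rceil$ and $K=\lceil\log_2(2000n/\epsilon)\rceil$. Against every $\nu$-oracle, Algorithm~\ref{alg:probe} achieves $f(\hat x)\le(1-\epsilon)f^*$ with probability at least $2/3$. It makes $K$ gradient queries and $K(2s+1)$ value queries.
\end{theorem}

\begin{proof}
By homogeneity we may assume that $\lambda_1=1$. Write $x_k=a_kv+y_k$ with $y_k\perp v$, and put $e_k=Hx_k-h_k$. From \eqref{normalized} and \eqref{residual},
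\begin{equation}\label{ek}
\|e_k\|\le\nu\|(H-I)x_k\|\le\nu\|y_k\| .
\end{equation}
We have $x_{k+1}=Hx_k+\xi_k$, where $\xi_k=(\frac1s\sum_iw_iw_i^\top-I)e_k$. The vectors $w_i$ are drawn after $e_k$ is fixed. Given the past, $\xi_k$ therefore has mean zero and covariance $(\|e_k\|^2I+e_ke_k^\top)/s$. In particular, $x_{k+1}$ is a polynomial in the $w_i$ with nonzero mean, so it is nonzero almost surely. Since $\|Hy_k\|\le\frac12\|y_k\|$,
\[
\E\|y_{k+1}\|^2\le\Big(\frac14+\frac{\nu^2n}s\Big)\E\|y_k\|^2\le\frac12\E\|y_k\|^2,
\]
and so $\E\|y_k\|^2\le n2^{-k}$. The sequence $a_k$ is a martingale, and
\[
\E(a_K-a_0)^2\le\frac{2\nu^2}s\sum_{k<K}\E\|y_k\|^2\le\frac{4\nu^2n}s\le10^{-3}.
\]
By the bound on the normal density and Markov's inequality, the events $|a_0|<0.2$, $|a_K-a_0|>0.1$ and $\|y_K\|^2>\epsilon/100$ have probabilities at most $0.16$, $0.1$ and $0.05$. Outside their union, $\|y_K\|^2\le\epsilon a_K^2$, and hence $\hat x^\top H\hat x\ge1/(1+\epsilon)\ge1-\epsilon$.
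\end{proof}

For $\nu\ge n^{-1/2}$ and $\epsilon=1/3$, this gives $TQ=O(\nu^2n\log^2n)$. Thus \eqref{tradeoff} and the first bound of Corollary~\ref{cor:all} are attained up to logarithmic factors. In particular, among algorithms with at most $K$ rounds, the optimal number of queries is $\nu^2n$ up to such factors.

\begin{remark}
Without the correction, the update $x_{k+1}=h_k$ is IRGDr with stepsize $1/\mu_k$. Then \eqref{ek} gives $\|y_{k+1}\|\le(\frac12+\nu)\|y_k\|$ and $|a_{k+1}-a_k|\le\nu\|y_k\|$. So the normalized iterates converge linearly to $\pm v$ if $\nu\le\min\{\frac14,|a_0|/(8\|y_0\|)\}$. This is the regime $\nu\lesssim n^{-1/2}$ of \cite{hp}. By Corollary~\ref{cor:all}, no algorithm with polylogarithmically many queries can enlarge it by more than a polylogarithmic factor.
\end{remark}

A method of Davidson type \cite{davidson} shows that Corollary~\ref{cor:span} is tight up to the logarithm when $p=1$ and $\nu$ is fixed.

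\begin{proposition}\label{prop:davidson}
For every $\nu<1$, there is a span method that finds a leading eigenvector almost surely, using value queries and at most $2n$ gradient queries.
\end{proposition}

\begin{proof}
Start from $V=\operatorname{span}\{x_0\}$, with $x_0$ uniform on the sphere, and $S=\{0\}$. The space $S\subset V$ will always be spanned by eigenvectors of $H$. While $S\ne V$, compute the compression of $H$ to $V$ from value queries, and choose a unit eigenvector $x\in V\cap S^\perp$ of this compression. Then $\grad f(x)\perp V$. Make a gradient query at $x$. If $g=0$, then $\grad f(x)=0$ by \eqref{normalized}, and we add $x$ to $S$. Otherwise $\langle g,\grad f(x)\rangle\ge(1-\nu)\|\grad f(x)\|^2>0$, so $g\notin V$, and we add $g$ to $V$.

Each gradient query increases $\dim S+\dim V$, which cannot exceed $2n$. At termination, $V$ is invariant under $H$ and contains $x_0$. It therefore contains the projection of $x_0$ onto the leading eigenspace, which is nonzero almost surely. We output a minimizer of $f$ over the unit vectors of $V$.
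\end{proof}

\subsection{No function values}
The analysis in \cite{zhou} makes no use of an oracle for values. One might suspect that without values the leading eigenvector can be hidden for exponentially many queries, as it can be under the Euclidean errors of Example~\ref{ex:two}. We show that this is false for $\nu\le1/30$. Our method refines a complete approximate eigenbasis, as is done with accurate products in \cite{oa}. The difference is that the diagonal entries of $H$ are now unknown. We recover them only up to a Lipschitz change of variable, which turns out to be enough.

Given orthonormal vectors $u_i$ and $u_j$, to \emph{compare $i$ with $j$} is to make a gradient query at $(u_i+u_j)/\sqrt2$ and to form $\Delta_{ij}=-\sqrt2\,\langle g,u_i-u_j\rangle$ from the answer $g$.

\begin{algorithm}[H]
\caption{One sweep, starting from an orthonormal basis $u_1,\dots,u_n$}\label{alg:sweep}
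\begin{algorithmic}[1]
\STATE Obtain an inexact gradient $g_i$ at each $u_i$, and put $\eta_i=\|g_i\|$. Relabel so that $\eta_1\le\dots\le\eta_n$. Start an ordered list containing the index $1$.
\STATE For $i=2,\dots,n$, run a binary search in the list. After comparing $i$ with a member $j$, go right if $\Delta_{ij}>\eta_i$ and left if $\Delta_{ij}<-\eta_i$. If $|\Delta_{ij}|\le\eta_i$, stop and \emph{attach} $i$ to $j$. If the search ends without attaching $i$, insert $i$ into the list at the position found.
\STATE Give the leftmost member of the list the value $\hat d=0$. From each member to the next, increase $\hat d$ by the absolute value of their comparison. If $i$ is attached to $j$, put $\hat d_i=\hat d_j+\Delta_{ij}$.
\STATE Form $M=\sum_i\hat d_iu_iu_i^\top-\frac12\sum_i(g_iu_i^\top+u_ig_i^\top)$. Return $M$ and an orthonormal eigenbasis of $M$.
\end{algorithmic}
\end{algorithm}

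Step 3 is well defined. Two neighbors in the final list were already neighbors when the later one was inserted, so the binary search compared them.

\begin{lemma}\label{lem:sweep}
Let $H$ be symmetric and $\nu\le1/30$. Put $d_i=u_i^\top Hu_i$ and $F=H-\sum_id_iu_iu_i^\top$. There is a function $\phi:\R\to\R$, with Lipschitz constant less than one, such that the matrix $M$ of Algorithm~\ref{alg:sweep} satisfies
\[
\|H-M-\phi(M)\|_F\le14\nu\|F\|_F\le\tfrac12\|F\|_F .
\]
\end{lemma}

\begin{proof}
Write $M=\widehat D+\widehat F$, where $\widehat D=\sum_i\hat d_iu_iu_i^\top$. We have $\grad f(u_i)=-Fu_i$, and symmetrization does not increase the Frobenius norm. Hence \eqref{normalized} gives
\begin{equation}\label{offdiag}
\|\widehat F-F\|_F\le\nu\|F\|_F,\qquad(1-\nu)\|Fu_i\|\le\eta_i\le(1+\nu)\|Fu_i\| .
\end{equation}

Consider a comparison of $i$ with $j$, so that $\eta_j\le\eta_i$, and let $x=(u_i+u_j)/\sqrt2$. An exact gradient would give $\Delta_{ij}=d_i-d_j$. Taking $\mu=(d_i+d_j)/2$ in \eqref{residual}, we obtain
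\begin{align*}
|\Delta_{ij}-(d_i-d_j)|\le2\nu\|\grad f(x)\|&\le\nu\Big(|d_i-d_j|+\sqrt2\,\big(\|Fu_i\|+\|Fu_j\|\big)\Big)\\
&\le\nu\big(|d_i-d_j|+3\eta_i\big).
\end{align*}
We bound $|d_i-d_j|$ by $|\Delta_{ij}|$ plus the left side and rearrange. This yields
\begin{equation}\label{compare}
|\Delta_{ij}-(d_i-d_j)|\le\kappa\max\{|\Delta_{ij}|,\eta_i\},\qquad\kappa:=\frac{4\nu}{1-\nu}<1 .
\end{equation}
If $|\Delta_{ij}|>\eta_i$, then $\Delta_{ij}$ has the sign of $d_i-d_j$. So $d$ and $\hat d$ both increase strictly along the list, and consecutive members $j,j'$ satisfy
\[
|(d_{j'}-d_j)-(\hat d_{j'}-\hat d_j)|\le\kappa(\hat d_{j'}-\hat d_j).
\]
Set $\phi(\hat d_j)=d_j-\hat d_j$ for the members $j$ of the list. Extend $\phi$ linearly between these points and by constants outside them. Then $\phi$ is $\kappa$-Lipschitz.

Put $\varepsilon_i=d_i-\hat d_i-\phi(\hat d_i)$, which vanishes for members of the list. If $i$ is attached to $j$, then $|\Delta_{ij}|\le\eta_i$, and \eqref{compare} gives
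\[
|\varepsilon_i|\le|d_i-d_j-\Delta_{ij}|+|\phi(\hat d_j)-\phi(\hat d_i)|\le2\kappa\eta_i .
\]
If $(\omega_k,w_k)$ are orthonormal eigenpairs of $M$, then
\[
\|\phi(\widehat D)-\phi(M)\|_F^2=\sum_{i,k}\big(\phi(\hat d_i)-\phi(\omega_k)\big)^2\langle u_i,w_k\rangle^2\le\kappa^2\|\widehat D-M\|_F^2=\kappa^2\|\widehat F\|_F^2 .
\]
Finally,
\[
H-M-\phi(M)=\big(\phi(\widehat D)-\phi(M)\big)+\sum_i\varepsilon_iu_iu_i^\top+(F-\widehat F).
\]
By \eqref{offdiag} and the last two estimates, the Frobenius norm of this matrix is at most $(3\kappa(1+\nu)+\nu)\|F\|_F\le14\nu\|F\|_F$.
\end{proof}

\begin{theorem}\label{thm:sweep}
Let $H$ be any symmetric matrix and $\nu\le1/30$. Run $k\ge1$ sweeps of Algorithm~\ref{alg:sweep} from any orthonormal basis, and let $\hat x$ be a leading unit eigenvector of the last matrix $M$. Against every $\nu$-oracle,
\[
f(\hat x)-\min f\le2^{-k}\|H\|_F .
\]
The method makes at most $kn(1+\lceil\log_2n\rceil)$ gradient queries and no value queries. In particular, it solves PCA at level $\nu$ with $O(n\log^2n)$ queries.
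\end{theorem}

\begin{proof}
The matrix $M+\phi(M)$ is diagonal in the basis returned by a sweep. By Lemma~\ref{lem:sweep}, each sweep therefore at least halves $\|F\|_F$, and the last one gives $\|H-M-\phi(M)\|\le2^{-k}\|H\|_F$. The function $t\mapsto t+\phi(t)$ is increasing, so $\hat x$ is also a leading eigenvector of $M+\phi(M)$. Hence $\hat x^\top H\hat x\ge\lambda_1-2^{1-k}\|H\|_F$, which is the stated bound. Each binary search makes at most $\lceil\log_2n\rceil$ comparisons, which gives the query count. For $H\in\cH_{n,1}$ we have $\|H\|_F\le\sqrt n\,\lambda_1$, so $k=\lceil\log_2(6\sqrt n)\rceil$ sweeps suffice.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
A fixed relative error in the Riemannian gradient changes only the constants in the stationarity theory of \cite{zhou}. For PCA with a constant eigengap and fixed $p$, it raises the worst-case cost of approximate global minimization from logarithmic to polynomial in $n$. On the sphere, the same holds for approximate second-order stationarity. The lower bounds use errors that adapt to past queries. They say nothing against the good behavior observed in \cite{zhou} with random errors in moderate dimensions.

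For $p=1$ and exact function values, we have determined the complexity up to logarithmic factors in two cases: algorithms with logarithmically many rounds, and span methods at fixed $\nu$. We have not determined it for unrestricted algorithms, where for fixed $\nu$ it lies between the orders $\sqrt n$ and $n\log n$. Our oracle tolerates an algorithm that knows how each of its new directions overlaps the leading eigenspace, and this is the source of the factor $m$ in \eqref{tradeoff}. A linear lower bound for all algorithms would appear to require an oracle that conceals these overlaps as well. The sharp dependence on $p$ is also open.

\begin{thebibliography}{99}
\bibitem{aem} P.~Agui\'e, M.~Even, and L.~Massouli\'e, \emph{Improved analysis of the accelerated noisy power method with applications to decentralized PCA}, arXiv:2602.03682, 2026.
\bibitem{aksv} F.~Alimisis, D.~Kressner, N.~Shao, and B.~Vandereycken, \emph{A preconditioned inverse iteration with an improved convergence guarantee}, arXiv:2412.14665, 2024.
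\bibitem{bn} A.~Bakshi and S.~Narayanan, \emph{Krylov methods are (nearly) optimal for low-rank approximation}, in Proc.\ FOCS, 2023.
\bibitem{bhsw} M.~Braverman, E.~Hazan, M.~Simchowitz, and B.~Woodworth, \emph{The gradient complexity of linear regression}, in Proc.\ COLT, 2020.
\bibitem{chewi} S.~Chewi, J.~de Dios Pont, J.~Li, C.~Lu, and S.~Narayanan, \emph{Query lower bounds for log-concave sampling}, arXiv:2304.02599, 2023.
\bibitem{davidson} E.~R.~Davidson, \emph{The iterative calculation of a few of the lowest eigenvalues and corresponding eigenvectors of large real-symmetric matrices}, J.\ Comput.\ Phys., 17 (1975), pp.~87--94.
\bibitem{ds} K.~R.~Davidson and S.~J.~Szarek, \emph{Local operator theory, random matrices and Banach spaces}, in Handbook of the Geometry of Banach Spaces, Vol.~I, North-Holland, 2001, pp.~317--366.
\bibitem{eas} A.~Edelman, T.~A.~Arias, and S.~T.~Smith, \emph{The geometry of algorithms with orthogonality constraints}, SIAM J.\ Matrix Anal.\ Appl., 20 (1998), pp.~303--353.
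\bibitem{gautschi} W.~Gautschi, \emph{Computational aspects of three-term recurrence relations}, SIAM Rev., 9 (1967), pp.~24--82.
\bibitem{sega} F.~Hanzely, K.~Mishchenko, and P.~Richt\'arik, \emph{SEGA: Variance reduction via gradient sketching}, in Advances in Neural Information Processing Systems, 2018.
\bibitem{hp} M.~Hardt and E.~Price, \emph{The noisy power method: A meta algorithm with applications}, in Advances in Neural Information Processing Systems, 2014.
\bibitem{khanh} P.~D.~Khanh, H.-C.~Luong, B.~S.~Mordukhovich, and D.~B.~Tran, \emph{Fundamental convergence analysis of sharpness-aware minimization}, arXiv:2401.08060, 2024.
\bibitem{kn} A.~V.~Knyazev and K.~Neymeyr, \emph{A geometric theory for preconditioned inverse iteration III: A short and sharp convergence estimate for generalized eigenvalue problems}, Linear Algebra Appl., 358 (2003), pp.~95--114.
\bibitem{kw} J.~Kuczy\'nski and H.~Wo\'zniakowski, \emph{Estimating the largest eigenvalue by the power and Lanczos algorithms with a random start}, SIAM J.\ Matrix Anal.\ Appl., 13 (1992), pp.~1094--1122.
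\bibitem{lbm} J.~Li, K.~Balasubramanian, and S.~Ma, \emph{Stochastic zeroth-order Riemannian derivative estimation and optimization}, Math.\ Oper.\ Res., 48 (2023), pp.~1183--1211.
\bibitem{nesterov} Y.~Nesterov, \emph{Introductory Lectures on Convex Optimization}, Kluwer, 2004.
\bibitem{oa} T.~Ogita and K.~Aishima, \emph{Iterative refinement for symmetric eigenvalue decomposition}, Japan J.\ Indust.\ Appl.\ Math., 35 (2018), pp.~1007--1035.
\bibitem{ssx} R.~Shah, S.~Silwal, and H.~Xu, \emph{Even faster kernel matrix linear algebra via density estimation}, arXiv:2510.02540, 2025.
\bibitem{ser17} M.~Simchowitz, A.~El Alaoui, and B.~Recht, \emph{On the gap between strict-saddles and true convexity: An $\Omega(\log d)$ lower bound for eigenvector approximation}, arXiv:1704.04548, 2017.
\bibitem{ser18} M.~Simchowitz, A.~El Alaoui, and B.~Recht, \emph{Tight query complexity lower bounds for PCA via finite sample deformed Wigner law}, in Proc.\ STOC, 2018.
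\bibitem{zhou} J.~Zhou, K.~Deng, H.~Wang, and Z.~Peng, \emph{Inexact Riemannian gradient descent method for nonconvex optimization}, arXiv:2409.11181, 2024.
\end{thebibliography}

\end{document}
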